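# Lower bounds for branching on the added binary variables when finding all nondominated points

Claude

*Autonomous unpublished manuscript*

**Abstract** A standard way to find the nondominated points of an integer program with $p$ objectives is to exclude the $n$ known points with added binary variables. Lokman and Köksalan (2013) removed these variables by a case analysis with $O(n^{p-2})$ submodels. We study how far this number can be reduced, for fixed $p$, by any tree that branches on the added variables one at a time. Repeated submodels are counted each time they occur. For four objectives the worst-case exponent lies strictly between 1 and 2: some instances require $\Omega(n^{1.05})$ submodels, and $O(n^{1.999})$ always suffice. After ordering constraints are introduced, $O(n)$ suffice. The gap widens with $p$. We construct instances with at most $K$ points for which the ordered model needs at most $K$ submodels, while every tree for the original model needs $\Omega(K^{\lfloor (p-1)/16\rfloor})$. The linear growth of this exponent in $p$ is best possible.

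**Keywords** Multiple criteria · Nondominated point · Branch and bound · Lower bound

## 1 Introduction

Many exact methods for multi-objective integer programming (MIP) generate one nondominated point at a time. Each iteration optimizes over the search region, the part of the objective space that the known points do not weakly dominate. This region is not convex. It can be described to the solver with binary variables, or it can be covered by simple pieces that are examined separately.

Sylva and Crema (2004) took the first approach and used $p$ binary variables for each known point. Lokman and Köksalan (2013) reduced this number to $p-1$ in their Algorithm 1. In their Algorithm 2, they went through the possible values of these variables and obtained $O(n^{p-2})$ submodels that contain only lower bounds on the objectives. The worst-case counts are $n+1$ for $p=3$ and $(n+1)(n+2)/2$ for $p=4$. Their case analysis amounts to one particular branching tree for the model of Algorithm 1.

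Later studies worked directly with the minimal vectors of the search region, called local bounds. Kaplan et al. (2008) showed that $n$ points in dimension $d$ have $\Theta(n^{\lfloor d/2\rfloor})$ local bounds in the worst case. Dächert and Klamroth (2015) described the three-dimensional region with $2n+1$ boxes. Klamroth et al. (2015) showed that all $N$ nondominated points can be found with $O(N^{\lfloor p/2\rfloor})$ models. It is natural to expect that a good branching rule would achieve the same savings inside Algorithm 1.

Lower bounds on branch-and-bound trees go back to Jeroslow (1974); see also Dey et al. (2023). Yıldız and Vielma (2013) studied how incremental formulations, in which the binary variables are ordered, improve branching. For the models above, we know of no lower bound on tree size beyond the number of local bounds.

In this paper, we show that no rule for branching on the added variables achieves those savings in general. For four objectives, every tree can be polynomially larger than the $2n+1$ local bounds. For large $p$, the loss can be a power whose exponent is proportional to $p$. In both cases the formulation is responsible, since an ordered version of the model has small trees on the same instances. We also show that the exponent $p-2$ of Lokman and Köksalan is not optimal for any $p\ge4$.

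Section 2 contains the bounds and their proofs. Section 3 compares them with earlier results, and Section 4 concludes.

## 2 Bounds on the size of branching trees

All objectives are maximized and take integer values. We fix $p\ge3$ and write $d=p-1$. Constants in asymptotic notation may depend on $p$.

### 2.1 Definitions and basic properties

Let $z_{tj}$ be the $j$th objective value of the $t$th known point. Algorithm 1 of Lokman and Köksalan (2013) solves the following model, with $\varepsilon>0$ small and $M$ large:

$$
\begin{aligned}
(P^n)\qquad &\text{Max } z_p(\mathbf x)+\varepsilon\sum_{j=1}^{d} z_j(\mathbf x)\\
&\text{subject to}\\
&z_j(\mathbf x)\ge (z_{tj}+1)y_{tj}-M(1-y_{tj}) && t\le n,\ j\le d &&(1)\\
&\sum_{j=1}^{d} y_{tj}=1 && t\le n &&(2)\\
&y_{tj}\in\{0,1\},\quad \mathbf x\in\mathbf X.
\end{aligned}
$$

The added constraints depend only on the set $S$ of vectors $\mathbf z^t=(z_{t1},\dots,z_{td})$. We refer to $y_{t1},\dots,y_{td}$ as *row* $t$. A vector $\mathbf b\in(\mathbb Z\cup\{-\infty\})^d$ *excludes* $\mathbf z^t$ if $z_{tj}<b_j$ for some $j$. The *search region* consists of the vectors that exclude all of $S$, and its minimal elements are the *local bounds*.

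Branching on a free variable $y_{tj}$ creates two children. The 0-child fixes it at 0. The 1-child fixes it at 1 and fixes the rest of its row at 0. The *bound vector* of a node is given by

$$b_j=1+\max\{z_{tj}: y_{tj}\text{ is fixed at }1\},\qquad \max\emptyset=-\infty .$$

A node is *infeasible* if some row is fixed entirely at 0. A node that is not infeasible is *terminal* if its bound vector excludes all of $S$. At a terminal node the binary variables can be dropped, leaving the submodel with constraints $z_j(\mathbf x)\ge b_j$ for $j\le d$.

A *tree* for $S$ starts with no fixings and has only infeasible and terminal leaves. Its *size* is its number of terminal leaves, and $T(S)$ is the smallest size of a tree for $S$.

Suppose that we select one variable in each row to equal 1 and follow the corresponding branches. We then reach a terminal leaf. Given a local bound $\mathbf u$, we can select in each row $t$ a coordinate with $z_{tj}<u_j$. The leaf reached has $\mathbf b\le\mathbf u$, and hence $\mathbf b=\mathbf u$. Thus $T(S)$ is at least the number of local bounds. A planar staircase of $n$ points has $n+1$ local bounds, so the tree of Lokman and Köksalan is optimal in the worst case for $p=3$.

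Every finite set of mutually nondominated vectors in $\mathbb Z^d$ occurs as $S$. It suffices to give the vectors distinct $p$th coordinates, use them as the columns of the objective matrix, and let $\mathbf X$ be the set of unit vectors.

### 2.2 Background

We first relate $T(S)$ to the work of a solver. Consider branch and bound that branches only on free $y$ variables and relaxes them to $[0,1]$ at each node. The condition $\mathbf x\in\mathbf X$ may be kept or relaxed. Nodes are pruned by infeasibility, bound or integrality.

**Proposition 1** *Let $|z_{tj}|\le R$ for all $t$ and $j$, and let $M\ge3R+1$. Suppose that $(P^n)$ is infeasible, or that every known point has a larger objective value than its optimum. Then every such branch-and-bound tree has at least $T(S)$ leaves.*

*Proof* Whenever a row has a single free variable, insert a branching on it. The 0-child is infeasible and the 1-child has the same relaxation as its parent.

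Now take a node that is neither infeasible nor terminal and has no such row. Some known point satisfies its bounds. In each row without a 1, divide the value 1 equally among the free variables. Each receives at most $1/2$, so its right-hand side in (1) is at most $(R+1-M)/2\le-R$. The known point is therefore feasible for the relaxation. The relaxation is thus feasible with a value above that of every solution of $(P^n)$, and the node cannot be pruned.

All leaves are consequently infeasible or terminal, and the insertions added only infeasible leaves. □

The condition on objective values holds whenever the nondominated points have distinct $p$th coordinates and $\varepsilon$ is small.

We compare $(P^n)$ with an *ordered model*, which uses the familiar incremental device. Replace (2) by $\sum_j y_{tj}\ge1$, and require

$$y_{tj}\ge y_{t'j}\quad\text{whenever } z_{tj}\le z_{t'j}.$$

Only $O(nd)$ of these inequalities are needed. The model is valid because we may set $y_{tj}=1$ exactly when $z_j(\mathbf x)>z_{tj}$.

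In this model a 1-branch does not fix the rest of its row. A 0-branch on $y_{tj}$ also fixes $y_{t'j}=0$ whenever $z_{t'j}\ge z_{tj}$. The two branches therefore act as the cut $z_j\le z_{tj}$ versus $z_j\ge z_{tj}+1$, and each node represents a box. The node is terminal if its box lies in the search region. It is infeasible if its box misses the search region, because then some known point weakly dominates the upper corner. Let $T_{\rm ord}(S)$ be the smallest number of terminal leaves in a tree for this model.

**Proposition 2** *For $p=4$, every set $S$ of $n$ points has $T_{\rm ord}(S)=O(n)$.*

*Proof* The search region is $z_3>f(z_1,z_2)$, where

$$f(z_1,z_2)=\max\{z_{t3}:z_{t1}\ge z_1,\ z_{t2}\ge z_2\}.$$

Insert the quadrants below the points $(z_{t1},z_{t2})$ in nonincreasing order of $z_{t3}$. If an insertion removes $a$ outer vertices of the current staircase, the newly covered area splits into at most $a+1$ rectangles. If $a$ outer vertices remain at the end, the uncovered area splits into $a+1$ rectangles. Hence the plane splits into at most $2n+1$ rectangles on which $f$ is constant.

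Any $m$ axis-parallel rectangles with disjoint interiors admit a recursive partition by axis-parallel lines into $O(m)$ cells, each meeting the interior of at most one rectangle (Paterson and Yao 1992; d'Amore and Franciosa 1992). Apply this result and cut each cell at most once more, in the third coordinate. All cuts can be placed at data values, because membership in the search region depends only on comparisons with those values. □

### 2.3 Development of the lower bound for four objectives

In $(P^n)$, fixing $y_{tj}=0$ places no upper bound on $z_j$. Different branches can therefore contain the same unfinished work. For example, take the points $(3,2,1)$, $(1,3,2)$ and $(2,1,3)$. The second point remains to be excluded both after $y_{12}=1$ and after $y_{13}=1$. By symmetry, resolving any other row first also duplicates a point.

We repeat this pattern at every scale. The difficulty is that a tree need not resolve a whole row at once, and such freedom is known to help in other settings (Hwang and Mitchell 2005). In particular, it may branch only on the coordinate in which a point is highest. We make such branchings costly by letting many points share the highest value. The proof uses a potential function, in the spirit of the Prover–Delayer games of Beyersdorff et al. (2013).

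Let $G=G_1\cup G_2\cup G_3$, where $s$ ranges over $0,\dots,63$ and

$$G_1=\{(128,\,64+s,\,63-s)\},\quad G_2=\{(63-s,\,128,\,64+s)\},\quad G_3=\{(64+s,\,63-s,\,128)\}.$$

We call these 192 vectors *letters*. They have two properties.

- **(G1)** If $g\in G_j$ and $g'\ne g$, then $g'$ exceeds $g$ in some coordinate other than $j$. Indeed, all letters have the same sum, and $g_j$ is the largest possible value.
- **(G2)** If $g\in G_1$ has parameter $s$, then $127-s$ letters exceed it in the second coordinate and $128+s$ letters exceed it in the third. These counts add up to 255. The same holds cyclically for $G_2$ and $G_3$.

For a word $w=(w_1,\dots,w_k)\in G^k$, put

$$\mathbf u(w)=2\sum_{i=1}^k129^{\,k-i}w_i .$$

Each coordinate of these vectors is compared lexicographically, letter by letter. Let $S^{(k)}$ consist of the points $\mathbf u(w)-\mathbf e_a$ for $w\in G^k$ and $a=1,2,3$, where $\mathbf e_a$ is a unit vector. We index the rows by $t=(w,a)$. The points are distinct and have equal coordinate sums, so they are mutually nondominated. By construction,

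$$\text{a terminal node with }\mathbf b\le\mathbf u(w)\text{ has }\mathbf b=\mathbf u(w).\tag{3}$$

**Proposition 3** *The set $S^{(k)}$ has $n=3\cdot192^k$ points, and $T(S^{(k)})\ge255^k=\Omega(n^{1.05})$.*

*Proof* Fix a tree. A *cluster* $W$ of height $h$ is the set of words with a given prefix of length $k-h$. The last $h$ letters of its words are their *free letters*. The rows of $W$ are the rows $(w,a)$ with $w\in W$.

Let $\Lambda(v,W)$ count the terminal leaves in the subtree of node $v$ whose bound vector is $\mathbf u(w)$ for some $w\in W$. This count is additive over disjoint clusters and over the two children of $v$.

We say that $W$ *clears* row $t$ in coordinate $j$ if $u_j(w)>z_{tj}$ for all $w\in W$. A node is *compatible* with $W$ if the following two conditions hold:

- No row of $W$ contains a variable fixed at 1.
- Every other row has a variable that is not fixed at 0, in a coordinate in which $W$ clears that row.

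We next give a *rank* in $W$ to each variable $y_{tj}$ in a row $t=(w,a)$ of $W$. Let $i\le h$ be the largest number such that the first $i$ free letters of $w$ lie in $G_j$. The rank is $\infty$ if $i=h$ and $a\ne j$, and it is $i$ otherwise. Define

$$D(v,W)=\sum 32^{-\text{rank}},$$

where the sum runs over the variables in rows of $W$ that are fixed at 0 in $v$, and $32^{-\infty}=0$. We prove that

$$\Lambda(v,W)\ge255^h\,\bigl(1-D(v,W)\bigr)\quad\text{whenever } v\text{ is compatible with }W.\tag{4}$$

Applied to the root and $W=G^k$, this gives the proposition, since $\log255/\log192>1.05$.

We need the following inheritance property.

**(I)** *Suppose that $v$ is compatible with $W$, that $h\ge1$, and that no variable of rank 0 in $W$ is fixed at 0. Then $v$ is compatible with every subcluster of height $h-1$.*

Only the rows of $W$ outside the subcluster need checking. If the first free letter of such a row lies in $G_j$, then only its $j$th variable can be fixed at 0. By (G1), the subcluster clears the row in another coordinate. This proves (I).

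In proving (4) we may assume $D=D(v,W)<1$. Then no variable of rank 0 is fixed at 0.

Suppose that $h=0$ and $W=\{w\}$. Select variable $a$ in row $(w,a)$, and select in each other row the variable supplied by compatibility. This selection leads from $v$ to a terminal leaf with $\mathbf b\le\mathbf u(w)$. Hence (4) follows from (3).

For $h\ge1$ we use induction from the leaves upward, for all clusters at once. The node $v$ is not infeasible. Its bound vector is at most $\mathbf u(w)$ for every $w\in W$, so by (3) it is not terminal either. Hence $v$ branches on some $y_{tj}$. Let $v_0$ and $v_1$ be its children.

*Case 1 (row $t$ is outside $W$, or the rank is $\infty$).* If the row is outside $W$, take the child that agrees with selecting the variable supplied by compatibility. If the rank is $\infty$, take $v_0$. This child is compatible with $W$ and has the same value of $D$, so (4) follows by induction.

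*Case 2 (rank 0).* By symmetry, let the first free letter $g$ of row $t$ lie in $G_1$. Write $\{j,j'\}=\{2,3\}$. The variable $y_{tj'}$ has rank 0 and is therefore free.

By (I), $v$ is compatible with each subcluster $W_{g'}$ whose first free letter is $g'$. Thus $v_1$ is compatible with $W_{g'}$ if $g'_j>g_j$, and $v_0$ is compatible with $W_{g'}$ if $g'_{j'}>g_{j'}$. By (G2), this gives 255 pairs of a child and a subcluster. Each subcluster occurs at most twice, and none of them contains row $t$.

The ranks of the variables fixed at 0 fall by one on passing to the subclusters, so $\sum_{g'}D(v,W_{g'})=32D$. By induction,

$$\Lambda(v,W)\ge255^{h-1}(255-64D)\ge255^h(1-D).$$

*Case 3 (rank $i$ with $1\le i\le h$).* The child $v_0$ is compatible with $W$, so

$$\Lambda(v_0,W)\ge255^h(1-D-32^{-i}).$$

It suffices to show that $\Lambda(v_1,W)\ge255^h\,32^{-i}$.

Let $e=\min\{i+1,h\}$, and consider the $64^e$ subclusters $W'$ obtained by choosing the first $e$ free letters in $G_j$. Each clears row $t$ in coordinate $j$. For $i<h$ this follows from lexicographic comparison, and no $W'$ contains row $t$. For $i=h$ it follows because $t$ has the form $(w,j)$, and exactly one $W'$ contains row $t$.

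We bound the effect of the earlier fixings on these subclusters. By (I), only rows whose first free letter lies in $G_j$ matter, and in those rows only coordinate $j$ can be fixed at 0. Consider such a fixing, of finite rank $i'\ge1$.

- If $i'<e$, it has rank 0 in one intermediate cluster. It prevents repeated use of (I) for at most $64^{e-i'}$ of the $W'$.
- If $i'\ge e$, it does not prevent the use of (I). It contributes $32^{e-i'}$ to one of the numbers $D(v,W')$.

Both quantities are at most $\frac12\,64^e\,32^{-i'}$, and fixings of rank $\infty$ have neither effect. Summing over the $W'$ compatible with $v$, we get

$$\sum\bigl(1-D(v,W')\bigr)\ge64^e(1-D/2)\ge\tfrac12\,64^e .$$

Each of these $W'$ that does not contain row $t$ is also compatible with $v_1$, with the same value of $D$. For $i<h$, induction now gives

$$\Lambda(v_1,W)\ge\tfrac12\,255^{h-i-1}64^{i+1}\ge\tfrac18\,255^h\,4^{-i}\ge255^h\,32^{-i}.$$

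For $i=h$, it gives $\Lambda(v_1,W)\ge\frac12 64^h-1\ge8^h\ge255^h\,32^{-h}$. This proves (4). □

The bound survives if ties are broken in any way that preserves strict inequalities. Fixing $y_{t'j}=1$ excludes $\mathbf z^t$ exactly when $z_{tj}\le z_{t'j}$, so every tree for the perturbed set is also a tree for $S^{(k)}$.

We next combine this example with independent staircases. Such staircases are the standard source of many local bounds (see Kaplan et al. 2008; Lacour et al. 2017).

**Corollary 1** *For every even $p\ge4$ there are arbitrarily large sets of $n$ points with $T(S)=\Omega(n^{p/2-0.95})$. There are also problems with $N$ nondominated points for which the sum of $T(S)$ over the iterations of Algorithm 1 is $\Omega(N^{p/2+0.05})$.*

*Proof* Let $A$ and $B$ be point sets on disjoint sets of coordinates. Form $S$ by filling the missing coordinates of all their points with a value $H$ larger than all data. We claim that $T(S)\ge T(A)T(B)$.

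In a tree for $S$, always take the 0-branch on variables belonging to the filled entries. At a remaining node, let $V_A$ be the smallest size of a tree for $A$ that starts from the current fixings, with $V_A=0$ if those fixings are infeasible. Define $V_B$ likewise. The product $V_AV_B$ is 0 at an infeasible leaf and at most 1 at a terminal leaf. At a branching, one factor is unchanged and the other is at most the sum of its values at the children. The claim follows by induction.

Combining $S^{(k)}$ with $(p-4)/2$ planar staircases of the same cardinality proves the first statement.

For the second, append $n$ points $(H'+i,-H',\dots,-H')$, $i=1,\dots,n$, with $H'$ large. Give all $2n$ points decreasing $p$th coordinates, so that they are nondominated and are generated in this order. In any iteration after the first $n$ points are known, select the second variable of each appended row. The resulting bound excludes no original point, so the tree restricts to a tree for the original set. There are $n+1$ such iterations. □

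### 2.4 Development of the lower bound for many objectives

Appending constant coordinates to $S^{(k)}$ separates the two models for every $p\ge4$. A much larger separation comes from using the same coordinates several times.

We group the coordinates into pairs, called *blocks*, and place several staircases above one another in each block. The ordered model searches each block once. We force the original model to search a constant fraction of the blocks at every level. The assignment of levels to blocks follows the permutation pattern familiar from parking function ideals (Postnikov and Shapiro 2004).

**Proposition 4** *Let $q=\lfloor(p-1)/16\rfloor\ge1$. For arbitrarily large $K$ there is a set $S$ of mutually nondominated points such that*

$$|S|\le K,\qquad T_{\rm ord}(S)\le K,\qquad T(S)=\Omega(K^q).$$

*Proof* We use $8q$ blocks and $L=4q$ levels. Any remaining coordinates equal 0 in all points. For a large integer $r$, put

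$$Q(\ell,s)=(\ell r+s,\ \ell r+r+1-s),\qquad 1\le\ell\le L,\quad 1\le s\le r,$$

and let $H=(L+1)r+1$. The set $S$ has one point $(\pi,\mathbf s)$ for each injective map $\pi$ from levels to blocks and each $\mathbf s\in\{1,\dots,r\}^L$. This point equals $Q(\ell,s_\ell)$ in block $\pi(\ell)$ and $(H,H)$ in every unused block. The points have equal coordinate sums, and $|S|=O(r^{4q})$.

*The ordered model.* First cut each remaining coordinate at 0. Membership in the search region then depends on $L+1$ facts about each block: whether its pair lies weakly below $(H,H)$, and, for each level $\ell$, whether it lies weakly below some $Q(\ell,s)$. Locating the first coordinate among the data values has $Lr+2$ outcomes. After that, at most $L+2$ outcomes for the second coordinate settle these facts. Hence $T_{\rm ord}(S)=O(r^{8q})$, and we take $K$ to be a suitable constant times $r^{8q}$.

*A family of walks.* Fix a tree for the original model. A *cell* is a pair $(i,\ell)$ of a block and a level. For each assignment $\xi$ of values in $\{1,\dots,r\}$ to the $32q^2$ cells, we define a walk down the tree.

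All cells are initially *open*. An open cell may later become *closed* or *frozen*, and these two states are permanent. A level is *active* while it has an open cell. For a point $(\pi,\mathbf s)$ we use the following terms.

- The point *passes* level $\ell$ if the cell $(\pi(\ell),\ell)$ is not closed and $s_\ell=\xi(\pi(\ell),\ell)$.
- It is *locked* at level $\ell$ if it passes that level and the cell is frozen.
- Its *marked variable* at level $\ell$ belongs to the first coordinate of block $\pi(\ell)$ if $s_\ell\le\xi(\pi(\ell),\ell)$, and to the second coordinate otherwise.

When the tree branches on a variable in the row of this point, the walk takes the 1-branch exactly when, for some $\ell$, the variable is marked at level $\ell$, the point passes levels $1,\dots,\ell-1$, and it is not locked at level $\ell$. After such a 1-branch we make two updates.

*Step 1.* For every active level $m\le\ell$ that the point passes, declare the cell $(\pi(m),m)$ *revealed*. Close it, and also close $(\pi(\ell),m)$.

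*Step 2.* Treat in turn each active level $m$ that now has $2q$ revealed cells. If $m<L$, freeze one of its open cells, taking the first available block that has no frozen cell. Then close all open cells of level $m$.

Step 1 closes at most two cells of a level for each cell that it reveals there. An active level therefore has at least $8q-4q=L$ open cells. Fewer than $L$ cells are ever frozen, so Step 2 can be carried out.

*The walk never reaches an infeasible node.* At any moment, take a point and the least level $\ell$ at which it is not locked. This level exists because level $L$ has no frozen cell. At all earlier moments the point passed the levels below $\ell$ and was not locked at $\ell$. The walk has therefore never taken a 0-branch on its marked variable at level $\ell$. Either that variable is free or the row contains a 1.

*The walk reveals $8q^2$ cells.* We first check that

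$$Q(m,\xi(i,m))\text{ satisfies the bounds on block } i\text{ whenever }(i,m)\text{ is not closed.}\tag{5}$$

Consider a 1-branch at level $\ell$ in block $i=\pi(\ell)$.

- The new bound does not affect levels $m>\ell$.
- At level $\ell$, it cuts off $Q(\ell,\xi(i,\ell))$ only if $s_\ell=\xi(i,\ell)$. Since the point is not locked, that cell is already closed or is closed in Step 1.
- If $m<\ell$ is active, Step 1 closes $(i,m)$.
- If $m<\ell$ is inactive, its only cell that is not closed is $(\pi(m),m)$, because the point passes $m$. This cell lies in another block.

This proves (5).

While level $L$ is active, we can choose one cell that is not closed at each level, all in distinct blocks. We take the frozen cells first and then choose open cells greedily. By (5), and because no bound exceeds $H$, the point defined by these cells and their $\xi$-values is not excluded. The node is thus not terminal.

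The walk therefore ends at a terminal leaf, and by then level $L$ has $2q$ revealed cells. Whenever a cell is revealed at level $L$, one is also revealed at every other active level. Hence every level ends with $2q$ revealed cells, giving $8q^2$ in total.

*The leaf determines the revealed values.* For a cell $(i,m)$, consider the rows $(\pi,\mathbf s)$ with $\pi(m)=i$ that have, at the leaf, a 1 in one of two places:

- the first coordinate of block $i$; or
- a block $\pi(\ell)$ with $\ell>m$.

By the rule of the walk, all these rows have $s_m\le\xi(i,m)$. If the cell is revealed, the row that revealed it is among them and attains equality. Thus $\xi(i,m)$ is the largest $s_m$ among these rows.

There are at most $2^{32q^2}$ possible sets of revealed cells. A given leaf is consequently reached by at most $2^{32q^2}r^{24q^2}$ of the $r^{32q^2}$ assignments. It follows that

$$T(S)\ge2^{-32q^2}r^{8q^2}=\Omega(K^q).\qquad\square$$

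### 2.5 Development of a smaller tree

We finally show that the tree of Lokman and Köksalan can be improved once $p\ge4$. For $d=3$, we *pivot* on a point by branching on its row until the row contains a 1. This creates three subproblems. Recursive splitting around a point is also used in hypervolume computation (Russo and Francisco 2014). A random pivot does not increase the expected sum of the squared subproblem sizes. We show that two rounds of well-chosen pivots reduce this sum by a constant factor.

**Proposition 5** *For $p\ge4$, every set $S$ of $n$ points has $T(S)=O(n^{p-2.001})$.*

*Proof* First let $d=3$, and break the ties in each coordinate arbitrarily. For $A\subseteq S$ and $t\in A$, let $A_j(t)$ be the set of points of $A$ above $t$ in order $j$. If only the points of $A$ remain to be excluded, then pivoting on $t$ leaves at most $A_j(t)$ in the $j$th subproblem. The rows of those points are untouched. Define

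$$\sigma(A,t)=\sum_{j=1}^3|A_j(t)|^2,\qquad \gamma(A)=|A|^2-\min_{t\in A}\sigma(A,t),\qquad\gamma(\emptyset)=0 .$$

For each $j$, the numbers $|A_j(t)|$ are $0,\dots,|A|-1$. The mean of $\sigma(A,t)$ is therefore at most $|A|^2$. Writing $x_+=\max\{x,0\}$, we obtain

$$\sum_{t\in A}\bigl(\sigma(A,t)-|A|^2\bigr)_+\le\sum_{t\in A}\bigl(|A|^2-\sigma(A,t)\bigr)_+\le n\,\gamma(A).\tag{6}$$

Choose the first pivot uniformly from $S$. In each nonempty subproblem, choose a pivot that minimizes $\sigma$. This leaves at most nine sets, of sizes $n_i<n$. By (6),

$$\mathbb E\sum_i n_i^2\le n^2-\frac{\Delta}{n^2},\qquad \Delta=\sum_{j,t}\ \sum_{t'\in S_j(t)}\bigl(\sigma(S_j(t),t')-|S_j(t)|^2\bigr)_+ .$$

To estimate $\Delta$, put

$$B_j(t')=\sum_{j'\ne j}|S_j(t')\cap S_{j'}(t')|\le2n .$$

Of any two points, one is above the other in at least two orders. Hence $\sum_{j,t'}B_j(t')\ge n(n-1)$.

Let $E=\lfloor n/50\rfloor$, and discard the $3E$ pairs $(j,t')$ for which $t'$ is among the lowest $E$ points in order $j$. The remaining values $B_j(t')$ sum to at least $0.88n^2-n$. By the Cauchy–Schwarz inequality, their squares sum to at least $0.258n^3$ for large $n$.

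Take a remaining pair and $1\le e\le E$, and let $t$ lie $e$ places below $t'$ in order $j$. Then

$$\sigma(S_j(t),t')\ge|S_j(t')|^2+\tfrac12B_j(t')^2,\qquad |S_j(t)|^2\le|S_j(t')|^2+2ne .$$

Summing over these choices gives, for large $n$,

$$\Delta\ge0.129\,n^3E-3n^2E(E+1)\ge0.0013\,n^4 .$$

Some first pivot therefore gives $\sum n_i^2\le0.9987n^2$. For $\alpha=1.999$, Hölder's inequality yields

$$\sum_i n_i^\alpha\le9^{0.0005}\,0.9987^{0.9995}\,n^\alpha\le0.9999\,n^\alpha .$$

An empty set contributes one terminal leaf. For large $n$ and $c\ge1$ we have $9+0.9999\,cn^\alpha\le cn^\alpha$. Choosing $c$ to cover the small cases, induction gives $T(S)\le cn^{1.999}$.

For $d>3$ we use the reduction of Lokman and Köksalan. Branch on the variables $y_{t1}$ in nonincreasing order of $z_{t1}$, continuing along the 0-branches. This produces $n+1$ subproblems. In each of them, every point not yet excluded has $y_{t1}=0$ and no other fixing, so the first coordinate can be dropped. Repeating this $d-3$ times gives $O(n^{d-3+1.999})=O(n^{p-2.001})$. □

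## 3 Comparison of the bounds

Table 1 lists the worst-case counts for one iteration with $n$ known points. The last two columns concern the best tree for $(P^n)$, chosen with full knowledge of those points.

**Table 1** Worst-case numbers of submodels in one iteration

| Objectives | Local bounds | Lokman and Köksalan (2013) | Best tree, lower bound | Best tree, upper bound |
|---|---|---|---|---|
| $p=3$ | $n+1$ | $n+1$ | $n+1$ | $n+1$ |
| $p=4$ | $2n+1$ | $(n+1)(n+2)/2$ | $\Omega(n^{1.05})$ | $O(n^{1.999})$ |
| even $p\ge6$ | $\Theta(n^{p/2-1})$ | $O(n^{p-2})$ | $\Omega(n^{p/2-0.95})$ | $O(n^{p-2.001})$ |
| odd $p\ge5$ | $\Theta(n^{(p-1)/2})$ | $O(n^{p-2})$ | $\Omega(n^{(p-1)/2})$ | $O(n^{p-2.001})$ |

For even $p\ge4$, Corollary 1 shows that the trees of a complete run cannot match the $O(N^{p/2})$ models of Klamroth et al. (2015). For odd $p$, the lower bound in the table is only the known count of local bounds.

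The loss on an individual instance can be much greater than the table suggests. Let $\beta_p$ be the infimum of the exponents $\beta$ for which

$$T(S)=O\bigl((|S|+T_{\rm ord}(S))^\beta\bigr)$$

holds for all $S$. Propositions 2–5 give

$$\max\{1.05,\ \lfloor(p-1)/16\rfloor\}\le\beta_p\le p-2.001\qquad(p\ge4),$$

so $\beta_p=\Theta(p)$. Each local bound is the bound vector of a terminal leaf in the ordered model as well. The same inequalities therefore hold with the number of local bounds in place of $T_{\rm ord}(S)$.

The lower bounds concern trees that branch on single added variables. They do not cover cutting planes or branching on $\mathbf x$, on objective values or on sums of variables. They also count a submodel each time it occurs. Thus they do not bound the number of solver calls left after repeated submodels are filtered out, as the archive of Algorithm 2 does.

## 4 Conclusions

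We studied how far the decomposition of Lokman and Köksalan (2013) can be improved by choosing a different branching tree. It is optimal in the worst case for three objectives, and its exponent can be lowered for four or more. From four objectives onward, however, even the best tree can be polynomially larger than the search region requires. The exponent of this loss grows linearly with the number of objectives.

On our examples, the loss disappears when equation (2) is relaxed to an inequality and $O(np)$ ordering constraints are added. We have not tested this change computationally, and it would be useful to do so on knapsack, shortest path and spanning tree instances.

The exact exponent for four objectives and the constant in the growth of $\beta_p$ remain open. It is also open whether similar bounds hold for search procedures that merge repeated subproblems.
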